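# ASYMPTOTICALLY CONICAL FEASIBLE SETS AND THE RIGIDITY OF WEAKLY CONTINUOUS LIPSCHITZ QUASI-MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a closed convex subset of a real Hilbert space, not contained in a closed hyperplane. We consider operators that are Lipschitz continuous and quasi-monotone on the space and sequentially weakly continuous on $C$. We determine the sets $C$ for which every such operator is either monotone on $C$ or, away from its zeros, completely continuous relative to $C$. They are exactly the sets for which $\operatorname{dist}(2x_n-x,C)\to0$ whenever $x_n\rightharpoonup x$ in $C$. For a cone, this means that the metric projection is sequentially weakly continuous. We also determine the sets on which every such operator with $\|Ax\|\to\infty$ as $\|x\|\to\infty$ is monotone.

**Keywords.** Complete continuity; Metric projection; Quasi-monotone mapping; Variational inequality problem; Weak continuity.

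**2020 Mathematics Subject Classification.** 47H05, 47J20, 52A07.

## 1. Introduction

Throughout, $\mathscr H\ne\{0\}$ is a real Hilbert space and $C\subset\mathscr H$ is nonempty, closed, and convex. For $A:\mathscr H\to\mathscr H$, the *variational inequality problem* asks for $x^*\in C$ with
$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C,\tag{1.1}$$
and its dual asks for $x^*\in C$ with
$$\langle Ax,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.2}$$
We write $S_D$ for the solution set of (1.2).

Extragradient methods for (1.1) have been extended from monotone to quasi-monotone operators; see, e.g., [1, 11]. Li and Dong [10] proved strong convergence of a Mann type Tseng method when $S_D\neq\emptyset$ and no weak cluster point of the iterates is a zero of $A$. Their operator is Lipschitz continuous and quasi-monotone on $\mathscr H$, and sequentially weakly continuous *on $C$*. We call such operators *admissible*.

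The one infinite dimensional test problem in [10] uses $Ax=(3-\|x\|)x$ on the ball of radius $2$ in $\ell^2$. This operator is not admissible: for the standard basis, $e_1+e_n\rightharpoonup e_1$, whereas $A(e_1+e_n)\rightharpoonup(3-\sqrt2)e_1\ne Ae_1$. The obvious substitutes are either monotone or completely continuous, like the operators that act on finitely many coordinates. This suggests a question.

*Which feasible sets carry an admissible operator without zeros in $C$ that is neither monotone nor completely continuous?*

The closest earlier results derive monotonicity from quasi-monotonicity by means of additional algebraic structure. Aussel, Corvellec, and Lassonde [2] showed that $A$ is monotone if $A+b$ is quasi-monotone for every vector $b$. Hadjisavvas [8] reduced the required translations to a suitable line; see also [9]. Debreu and Koopmans [6] showed that at most one summand of a quasi-convex separable sum of nonconstant functions can be nonconvex, and Crouzeix and Hassouni [5] developed the corresponding theory for separable operators. These results do not apply to a single operator with no product structure.

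We answer the question for every $C$ that is not contained in a closed hyperplane, with complete continuity tested against bounded sequences in $C$ (Definition 2.1). Such an operator exists if and only if some sequence $x_n\rightharpoonup x$ in $C$ satisfies $\operatorname{dist}(2x_n-x,C)\not\to0$ (Theorem 3.1). Thus one exists on infinite dimensional balls and on the positive cone of $L^2(0,1)$, but none exists on the positive cone of $\ell^2$. On the positive cone of $H^1((0,1)^d)$, one exists exactly when $d\ge2$. A different geometric condition governs coercive operators (Theorem 3.2).

The proofs borrow two ideas. One is the use of a spare variable to shift the inequality that defines quasi-monotonicity, as in [5, 6]. The other is the iterated limit construction behind the spreading models of Brunel and Sucheston [3], which supplies the spare variables. The existence part rests on a discrete inequality of Hardy type.

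Section 2 introduces the geometric conditions. Section 3 proves the two characterizations, Section 4 applies them to concrete sets, and Section 5 concludes.

## 2. Preliminaries

We use $\rightharpoonup$ and $\to$ for weak and norm convergence, $P_C$ for the metric projection, and $d_C$ for the distance to $C$. We put $t_\pm=\max\{\pm t,0\}$.

**Definition 2.1.** An operator $A$ is called

(a) *monotone* on $D\subset\mathscr H$ if $\langle Ay-Ax,y-x\rangle\ge0$ for all $x,y\in D$;

(b) *quasi-monotone* on $D$ if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$ for $x,y\in D$;

(c) *strongly pseudo-monotone* on $D$ if, for some $\gamma>0$, $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge\gamma\|y-x\|^2$ for $x,y\in D$;

(d) *weakly continuous* on $D$ if $x_n\rightharpoonup x$ in $D$ implies $Ax_n\rightharpoonup Ax$ (the word "sequentially" is omitted from now on);

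(e) *$C$-completely continuous* at $x\in C$ if $\langle Ax_n-Ax,y_n\rangle\to0$ whenever $x_n\rightharpoonup x$ in $C$ and $\{y_n\}\subset C$ is bounded.

**Remark 2.1.** If $C-C$ is a neighborhood of $0$, then (e) is ordinary complete continuity: $x_n\rightharpoonup x$ in $C$ implies $Ax_n\to Ax$. Indeed, the sets $D_N=\{y\in C:\|y\|\le N\}$ are weakly compact, so the sets $D_N-D_N$ are closed, convex, and symmetric. By Baire's theorem, one of them contains a ball about $0$. This covers sets with interior points and generating cones.

**Definition 2.2.** The set $C$ is *asymptotically conical* if $d_C(2x_n-x)\to0$ whenever $x_n\rightharpoonup x$ in $C$. It is *nowhere weakly locally bounded* if every nonempty relatively weakly open subset of $C$ is unbounded.

**Lemma 2.1** (see [7]). *The projection $P_C$ is nonexpansive, and $p\in C$ equals $P_Cu$ if and only if $\langle u-p,y-p\rangle\le0$ for all $y\in C$. In particular, for a closed convex cone $K$,*
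$$\langle u,P_Ku\rangle=\|P_Ku\|^2,\qquad\langle u,y\rangle\le\|P_Ku\|\,\|y\|,\quad\forall y\in K.$$

**Lemma 2.2.** *The following statements are equivalent.*

(a) *$C$ is asymptotically conical.*

(b) *If $x_n\rightharpoonup x$ in $C$, $y\in C$, and $t\ge0$, then $d_C(y+t(x_n-x))\to0$.*

(c) *If $a_n\rightharpoonup a$, $\sup_n\sup_{y\in C}\langle a_n,y\rangle<\infty$, and $\{x_n\}\subset C$ is bounded, then $\limsup_n\langle a_n-a,x_n\rangle\le0$.*

(d) *Both $P_C$ and $u\mapsto\langle u-P_Cu,P_Cu\rangle$ are weakly continuous on $\mathscr H$.*

*Proof.* (a)⇒(b). Put $v_n=x_n-x$. Since $P_C(x+2v_n)=x+2v_n+o(1)\rightharpoonup x$, induction gives $d_C(x+2^jv_n)\to0$ for each $j$. Convexity of $d_C$ gives $d_C(x+tv_n)\to0$ for each $t\ge0$. For $0<\varepsilon<1$, it also gives
$$d_C(y+tv_n)\le\varepsilon\|x-y\|+\varepsilon\, d_C(x+tv_n/\varepsilon),$$
and (b) follows.

(b)⇒(c). Pass to a subsequence along which $\langle a_n-a,x_n\rangle$ tends to its upper limit $l$ and $x_n\rightharpoonup x$. Then $\langle a_n,x+t(x_n-x)\rangle\to\langle a,x\rangle+tl$. By (b), this is bounded above independently of $t\ge0$. Hence $l\le0$.

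(c)⇒(d). Let $u_n\rightharpoonup u$, $p_n=P_Cu_n$, and $a_n=u_n-p_n$. Every subsequence has a further subsequence with $p_n\rightharpoonup p\in C$ and $a_n\rightharpoonup a=u-p$. Since $\sup_{y\in C}\langle a_n,y\rangle=\langle a_n,p_n\rangle$, (c) yields
$$\langle a,y\rangle\le\liminf_n\langle a_n,p_n\rangle\le\limsup_n\langle a_n,p_n\rangle\le\langle a,p\rangle,\quad\forall y\in C.$$
Thus $p=P_Cu$, and $y=p$ gives $\langle a_n,p_n\rangle\to\langle a,p\rangle$.

(d)⇒(a). With $u_n=2x_n-x$ and the same notation, $a_n\rightharpoonup0$ and $\langle a_n,p_n\rangle\to0$. Therefore
$$\|a_n\|^2=\langle a_n,2x_n-x-p_n\rangle\le\langle a_n,p_n-x\rangle\to0.\qquad\square$$

## 3. Main Results

We work under the following conditions.

**Condition 3.1.** $C$ is not contained in a closed hyperplane.

**Condition 3.2.** $A$ is $L$-Lipschitz continuous on $\mathscr H$ for some $L>0$, and weakly continuous on $C$.

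**Condition 3.3.** $A$ is quasi-monotone on $\mathscr H$.

Conditions 3.2 and 3.3 say that $A$ is admissible. Condition 3.1 is a normalization, because (1.1) and (1.2) involve only the component of $A$ parallel to the closed affine hull of $C$.

### 3.1. Operators on asymptotically conical sets

In this subsection, $C$ is asymptotically conical and Conditions 3.1–3.3 hold. We replace $A$ by $A\circ P_C$, which does not change it on $C$. By Lemma 2.2, the new operator is $L$-Lipschitz and weakly continuous on all of $\mathscr H$. Quasi-monotonicity will be used only on $C$.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $V$ be the space of weakly null sequences in $\mathscr H$, with $\langle v,w\rangle=\lim_{\mathcal U}\langle v_n,w_n\rangle$, modulo the sequences of seminorm zero. This is a Hilbert space. Indeed, if $\sum_j\|v^j\|<\infty$, choose representatives with $\sup_n\|v^j_n\|\le\|v^j\|+2^{-j}$. Their series converges uniformly in $n$ to a weakly null sequence. The set
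$$K=\{v\in V:\ \lim\nolimits_{\mathcal U}d_C(y+tv_n)=0\ \text{ for all }y\in C,\ t\ge0\}$$
is a closed convex cone. By Lemma 2.2(b), it contains $(x_n-x)_n$ whenever $x_n\rightharpoonup x$ in $C$.

For $m\ge0$, let $\mathscr H_m=\mathscr H\times V^m$ be the Hilbert sum, and let $C_m=C\times K^m$. For $z=(x,v^1,\dots,v^m)$ and $\mathbf n\in\mathbb N^m$, put
$$z[\mathbf n]=x+v^1_{n_1}+\dots+v^m_{n_m}.$$
Write $\operatorname{Lim}=\lim_{n_1,\mathcal U}\cdots\lim_{n_m,\mathcal U}$, where the limit in $n_m$ is taken first. This is a limit along an ultrafilter on $\mathbb N^m$. Cross terms vanish in the limit, so $\operatorname{Lim}\langle z[\mathbf n],z'[\mathbf n]\rangle=\langle z,z'\rangle$. Consequently,
$$\langle Tz,z'\rangle=\operatorname{Lim}\langle A(z[\mathbf n]),z'[\mathbf n]\rangle$$
defines an $L$-Lipschitz operator $T:\mathscr H_m\to\mathscr H_m$ for every $m$, with $T=A$ for $m=0$.

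**Lemma 3.1.** (a) *For $z\in\mathscr H_m$ and $w\in V^k$, we have $T(z,w)=(Tz,B(z,w))$ for some $B(z,w)\in V^k$.*

(b) *Inserting a zero $V$-coordinate in $z$ inserts a zero at the same place in $Tz$ and leaves the other coordinates unchanged.*

(c) *$T$ is quasi-monotone on $C_m$.*

*Proof.* For (a), test against $(z',0)$ and use weak continuity in the last $k$ limits.

For (b), suppose that the zero is in place $i$. If the test vector also vanishes in place $i$, then the index $n_i$ plays no role. If the test vector is supported in place $i$, delete the later coordinates by (a). The value of $A$ is then independent of $n_i$ and the test sequence is weakly null, so the limit is zero.

For (c), convexity of $d_C$ gives $\operatorname{Lim}d_C(z[\mathbf n])=0$ for $z\in C_m$. Thus, for $z,z'\in C_m$, we may replace $z[\mathbf n]$ and $z'[\mathbf n]$ by their projections onto $C$. The implication in Definition 2.1(b) then passes to the limit. □

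For $z\in C_m$ and $w\in K^k$, put
$$B^+(z,w)=P_{K^k}B(z,w),\qquad\rho(z)=\sup\{\|B^+(z,w)\|:k\ge1,\ w\in K^k\}.$$
Inserting zeros in $z$ does not change $\rho(z)$. Lipschitz continuity and Lemma 3.1(a) give
$$\rho(z)\le\rho(z')+L\|z-z'\|,\qquad\|B^+(z,w)\|^2+\rho(z,w)^2\le\rho(z)^2.\tag{3.1}$$
By Lemma 2.1,
$$\langle B(z,w),w'\rangle\le\|B^+(z,w)\|\,\|w'\|\le\rho(z)\|w'\|,\quad\forall w'\in K^k,\tag{3.2}$$
and the first inequality is an equality when $w'$ is a positive multiple of $B^+(z,w)$.

**Lemma 3.2.** *If $\rho$ is infinite at some point of $C$, then $A$ is monotone on $C$.*

*Proof.* By (3.1), $\rho\equiv\infty$ on $C$. Let $x,y\in C$ and $s>-\langle Ax,y-x\rangle$. Choose $w$ with $\mu=\|B^+(x,w)\|$ large, and set
$$\theta=B^+(x,w)/\mu,\qquad z=(x,w+s_-\theta/\mu),\qquad z'=(y,w+s_+\theta/\mu).$$
Since $T$ is $L$-Lipschitz and $\langle B(x,w),\theta\rangle=\mu$,
$$\langle Tz,z'-z\rangle=\langle Ax,y-x\rangle+s+O(1/\mu),$$
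$$\langle Tz',z'-z\rangle=\langle Ay,y-x\rangle+s+O(1/\mu).$$
The first quantity is positive for large $\mu$, so the second is nonnegative. Let $\mu\to\infty$ and then $s\downarrow-\langle Ax,y-x\rangle$. □

For the rest of this subsection, suppose that $A$ is not monotone on $C$. By Lemma 3.2 and (3.1), $\rho$ is finite and $L$-Lipschitz on every $C_m$.

**Lemma 3.3.** *If $z,z'\in C_m$ and $\langle Tz,z'-z\rangle>0$, then*
$$\rho(z')\langle Tz,z'-z\rangle\le\rho(z)\langle Tz',z'-z\rangle.$$

*Proof.* Put $a=\langle Tz,z'-z\rangle$ and $a'=\langle Tz',z'-z\rangle\ge0$. Take $t>0$ with $t\rho(z)<a$. If $B^+(z',w)\ne0$, let $\theta$ be its unit direction. By (3.2),
$$\langle T(z,w+t\theta),(z'-z,-t\theta)\rangle\ge a-t\rho(z)>0.$$
Quasi-monotonicity gives $a'-t\|B^+(z',w)\|\ge0$. Hence $t\rho(z')\le a'$. Let $t\uparrow a/\rho(z)$, or let $t\to\infty$ if $\rho(z)=0$. □

By (3.1), $\rho(z,w)$ can be made arbitrarily small. The next lemma shows that bounded $w$ suffice. Define
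$$R(z)=\inf\Big\{r>0:\ \inf\{\rho(z,w):k\ge1,\ w\in K^k,\ \|w\|\le r\}=0\Big\}.$$
This number is also unchanged when zeros are inserted in $z$.

**Lemma 3.4.** *$R(z)<\infty$ for all $z\in C_m$.*

*Proof.* We may assume that $\rho(z,v)>0$ for all $v$. By (3.1), there is $v\in K^k$ such that $\mu=\|B^+(z,v)\|>0$ and $r=\rho(z,v)$ satisfy $\varepsilon:=r/\mu\le1/64$. Necessarily $v\neq0$. Set
$$\theta=B^+(z,v)/\mu,\qquad t=\|v\|/\sqrt\varepsilon,\qquad h=2\varepsilon(\|v\|+t),\qquad v'=v+h\theta,$$
and consider the points
$$p=(z,0,v),\qquad p'=(z,v,v+t\theta),\qquad p''=(z,v',0).$$
Lemma 3.1 and (3.2) give
$$\langle Tp,p'-p\rangle=t\mu,\qquad\langle Tp',p'-p\rangle\le\mu\|v\|+tr.$$
As $\rho(p)=r$, Lemma 3.3 yields $\rho(p')\le r(\sqrt\varepsilon+\varepsilon)\le2r\sqrt\varepsilon$. Similarly, with $\mu'=\|B^+(z,v')\|$,
$$\langle Tp',p''-p'\rangle\ge h\mu-r(\|v\|+t)=h\mu/2,\qquad\langle Tp'',p''-p'\rangle\le h\mu'.$$
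A second application of Lemma 3.3 gives
$$\rho(z,v')\le2\rho(p')\mu'/\mu\le4\varepsilon^{3/2}\mu'\le\varepsilon\mu'/2.$$
Thus $\mu'>0$, and passing from $v$ to $v'$ at least halves $\varepsilon$. Moreover, $\|v'\|\le(1+4\sqrt\varepsilon)\|v\|$.

Iteration produces points $v^{(j)}$ with ratios $\varepsilon_j\le2^{-j}/64$. They are bounded because $\prod_j(1+4\sqrt{\varepsilon_j})<\infty$, and $\rho(z,v^{(j)})\le\varepsilon_j\rho(z)\to0$. □

**Lemma 3.5.** *Let $z,z'\in C_m$, $a=\langle Tz,z'-z\rangle>0$, and $\rho(z')>0$. Then $\rho(z)>0$ and*
$$R(z')\le R(z)-a/\rho(z).$$

*Proof.* Lemma 3.3 gives $\rho(z)>0$. Fix $r>R(z)$ and $0<c<a/\rho(z)$. Choose $w_j\in K^{k_j}$ with $\|w_j\|\le r$ and $\rho(z,w_j)\to0$. Put
$$\lambda=\min\{1,c/r\},\qquad p_j=(z,w_j),\qquad p_j'=(z',(1-\lambda)w_j).$$
By (3.2), $\langle Tp_j,p_j'-p_j\rangle\ge a-c\rho(z)>0$. Also, $\|Tp'_j\|\le\|Tz'\|+Lr$. Lemma 3.3 therefore gives $\rho(p_j')\to0$. Since $\rho(z',0)=\rho(z')>0$, we have $\lambda<1$, and so $R(z')\le r-c$. Let $r\downarrow R(z)$ and $c\uparrow a/\rho(z)$. □

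**Lemma 3.6.** *If $A$ is not monotone on $C$, then it is $C$-completely continuous at every $x\in C$ with $Ax\ne0$.*

*Proof.* We show that
$$\langle B(x,v),w\rangle=0,\quad\forall v,w\in K.\tag{3.3}$$
This suffices. If Definition 2.1(e) failed, we could pass to a subsequence with $y_n\rightharpoonup y$ and $\langle Ax_n-Ax,y_n\rangle\to l\ne0$. The elements $v=(x_n-x)_n$ and $w=(y_n-y)_n$ of $K$ would then satisfy $\langle B(x,v),w\rangle=l$.

By Condition 3.1, $\langle Ax,y-x\rangle\ne0$ for some $y\in C$. As $B$ is continuous, it is enough to prove (3.3) at $x+s(y-x)$ for small $s>0$. Taking $e=\pm s(y-x)$, we may therefore assume that, for some $c>0$,
$$x+te\in C\quad\text{and}\quad\langle A(x+te),e\rangle\ge c,\qquad\forall t\in[-1,1].$$

**Claim 1.** $\rho(x)=0$.

Suppose that $\rho(x)>0$. By (3.1) and continuity along segments, $\rho(x,\cdot)$ takes arbitrarily small positive values. Since $R(x-e)<\infty$, there is $u\in K^k$ with
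$$\rho(x,u)>0,\qquad\rho(x,u)R(x-e)<c.$$
Lemma 3.5, applied to $(x-e,0)$ and $(x,u)$, gives $R(x,u)\le R(x-e)$. If $\rho(x+e,u)$ were positive, the same lemma would give $R(x+e,u)\le R(x,u)-c/\rho(x,u)<0$. Hence $t\mapsto\rho(x+te,u)$ has a first zero $t^*$ in $(0,1]$.

Put $z_j=(x+(1-2^{-j})t^*e,u)$ for $j\ge0$. Then
$$0<\rho(z_j)\le L\|e\|2^{-j}t^*,\qquad\langle Tz_j,z_{j+1}-z_j\rangle\ge c\,2^{-j-1}t^*.$$
Lemma 3.5 yields $R(z_{j+1})\le R(z_j)-c/(2L\|e\|)$ for all $j$. This is impossible, since $R$ is finite and nonnegative.

**Claim 2.** Equality (3.3) holds.

Quasi-monotonicity at $(x,0)$ and $(x+te,v)$ gives
$$t\langle A(x+te),e\rangle+\langle B(x+te,v),v\rangle\ge0,\qquad0<t\le1.$$
Hence $\langle B(x,v),v\rangle\ge0$ for all $v\in K$. In particular, for $s>0$,
$$0\le\langle B(x,v+sw),v\rangle+s\langle B(x,v+sw),w\rangle.$$
By Claim 1 and (3.2), both terms are nonpositive, so both vanish. Divide the second by $s$ and let $s\downarrow0$. □

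### 3.2. Operators on all other sets

The construction starts from a bounded monotone operator on a one-sided box. Fix $0<\tau<\sigma$ and define
$$Q=\{\xi\in\ell^2:\xi_n\le\sigma\text{ for all }n\},\qquad\chi(t)=\frac1{20}\Big(\frac{(t-\tau)_+}{\sigma-\tau}\Big)^6.$$
For $\xi\in Q$, put $\Phi_0=1$ and
$$\Phi_n=1+\sum_{j=1}^n\chi(\xi_j),\qquad(M\xi)_n=\Phi_{n-1}^{-2/3}\chi'(\xi_n).\tag{3.4}$$

**Lemma 3.7.** *The operator $M:Q\to\ell^2$ has bounded range and is Lipschitz continuous, weakly continuous, and monotone.*

*Proof.* On $(-\infty,\sigma]$, we have $0\le\chi\le1/20$ and $\chi\chi''=\frac56(\chi')^2$. There is therefore $c_0$ with $0\le\chi''\le c_0$ and $(\chi')^2\le c_0\chi$ on this interval. Since $\Phi_n\le\frac{21}{20}\Phi_{n-1}$,
$$\sum_n\chi(\xi_n)\Phi_{n-1}^{-4/3}\le2\int_1^\infty t^{-4/3}\,dt=6.\tag{3.5}$$
Thus $\|M\xi\|^2\le6c_0$. Each coordinate of $M\xi$ is a continuous function of finitely many coordinates of $\xi$, so $M$ is weakly continuous.

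On a segment in $Q$, only finitely many coordinates ever exceed $\tau$. The derivative of $M$ along a segment with direction $u$ is
$$\dot M_n=\Phi_{n-1}^{-2/3}\chi''(\xi_n)u_n-\tfrac23\Phi_{n-1}^{-5/3}\chi'(\xi_n)U_{n-1},\qquad U_n=\sum_{j=1}^n\chi'(\xi_j)u_j,$$
with $U_0=0$. As $U_{n-1}^2\le c_0\Phi_{n-1}\|u\|^2$, (3.5) gives $\|\dot M\|\le(1+\sqrt6)c_0\|u\|$. Hence $M$ is Lipschitz continuous.

Monotonicity follows once we prove
$$3u_n\dot M_n\ge\Phi_n^{-5/3}U_n^2-\Phi_{n-1}^{-5/3}U_{n-1}^2,\tag{3.6}$$
because summation then gives $\langle u,\dot M\rangle\ge0$. If $\chi(\xi_n)=0$, both sides vanish. Otherwise, put
$$s=\chi(\xi_n)/\Phi_{n-1}\in(0,1/20],\qquad d=\chi'(\xi_n)u_n,\qquad U=U_{n-1}.$$
After multiplication by $\Phi_{n-1}^{5/3}$, (3.6) reads
$$\frac{5d^2}{2s}-2dU+U^2\ge(1+s)^{-5/3}(U+d)^2.$$
By $-2dU\ge U^2-(U+d)^2$ and the Cauchy–Schwarz inequality, the left side is at least
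$$\frac{5d^2}{2s}+2U^2-(U+d)^2\ge\Big(\frac1{2s/5+1/2}-1\Big)(U+d)^2=\frac{5-4s}{5+4s}(U+d)^2.$$
Finally, $(5-4s)(1+s)^{5/3}\ge(5-4s)(1+5s/3)\ge5+4s$ for $0<s\le1/20$. □

**Lemma 3.8.** *Let Condition 3.1 hold, and suppose that $C$ is not asymptotically conical. Then there is an admissible operator $A$ with $S_D\ne\emptyset$ and $\inf_{y\in C}\|Ay\|>0$ that is not monotone on $C$ and fails to be $C$-completely continuous at some point of $C$.*

*Proof.* **Step 1: coordinates.** Statement (c) of Lemma 2.2 fails. After passing to a subsequence, we obtain $a_n\rightharpoonup a$, $x_n\rightharpoonup x$ in $C$, and $\tau>0$ such that, with $f_n=a_n-a$,
$$\sup_n\sup_{y\in C}\langle a_n,y\rangle<\infty,\qquad\langle f_n,x_n\rangle\ge2\tau.$$
Clearly $C\ne\mathscr H$. Projecting an exterior point onto $C$ gives $\bar x\in C$ and a unit vector $b$ with $\langle b,y-\bar x\rangle\ge0$ for all $y\in C$.

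Discard finitely many terms so that $\langle f_j,x\rangle<\tau$ and $\langle f_j,\bar x\rangle<\tau$ for all $j$. Since $f_n\rightharpoonup0$ and $x_n\rightharpoonup x$, an inductive choice of a further subsequence gives
$$\langle f_j,x_n\rangle<\tau,\qquad|\langle f_j,f_n\rangle|\le2^{-j-n}\qquad(j\ne n).\tag{3.7}$$
The Gram matrix of $\{f_n\}$ is then bounded on $\ell^2$. Thus $Ey=(\langle f_n,y\rangle)_n$ defines a bounded linear operator $E:\mathscr H\to\ell^2$.

**Step 2: an operator near $C$.** Put $\lambda=1+\|a\|$ and $q=\lambda b-a$, so that $\langle q,b\rangle\ge1$. Choose $l$ larger than $\langle q,\bar x\rangle$ and all $\langle q,x_n\rangle$. Let
$$C'=\{y:d_C(y)\le1\},\qquad D=\{y\in C':\langle q,y\rangle\le l+1\}.$$
The numbers
$$\langle f_n,y\rangle=\langle a_n,y\rangle+\langle q,y\rangle-\lambda\langle b,y\rangle\qquad(n\in\mathbb N,\ y\in D)$$
have a common upper bound $\sigma>\tau$. Take $M$ from (3.4), and choose $\eta>0$ with $\|\eta E^*M\xi\|\le1/2$ on $Q$. By Lemma 3.7,
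$$Fy=b+\eta E^*M(Ey)$$
is bounded, Lipschitz continuous, weakly continuous, and monotone on $D$. On $C'$, define
$$g(y)=\min\{1,(l+1-\langle q,y\rangle)_+\},\qquad Gy=g(y)Fy+(1-g(y))q,$$
where $Gy=q$ outside $D$. Then $G$ is bounded and Lipschitz continuous, and $\langle Gy,b\rangle\ge1/2$. It is also weakly continuous. Indeed, if $y_n\rightharpoonup y$ and $g(y)>0$, then $y_n\in D$ eventually, while if $g(y)=0$, then $Gy_n\to q$.

To see that $G$ is quasi-monotone, we check that $\langle Gy,y'-y\rangle$ and $\langle Gy',y-y'\rangle$ are never both positive. Assume that $\langle q,y'\rangle\le\langle q,y\rangle$. If $g(y)=0$, the first number is nonpositive. Otherwise both points lie in $\{g>0\}$. There $G/g=F+(1/g-1)q$ is monotone, because $1/g-1$ is a nondecreasing function of $\langle q,\cdot\rangle$, and the assertion follows.

**Step 3: the operator $A$.** We have $G\bar x=b$. By Condition 3.1, there is $\hat y\in C$ with $\delta=\langle b,\hat y-\bar x\rangle>0$. Choose a Lipschitz function $\psi:\mathbb R\to(0,1]$ with
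$$\inf\psi>0,\qquad\psi(0)=1,\qquad\psi(\delta)\langle G\hat y,\hat y-\bar x\rangle<\delta.$$
Define
$$Ay=(1-d_C(y))_+\,\psi(\langle b,y-\bar x\rangle)\,G(P_{C'}y),\qquad y\in\mathscr H.$$
All three factors are bounded and Lipschitz continuous, so $A$ is Lipschitz continuous. It is a nonnegative multiple of $G$ on $C'$ and vanishes elsewhere, so it is quasi-monotone on $\mathscr H$. On $C$, it is weakly continuous and bounded away from zero. It is not monotone on $C$, since $\langle A\hat y-A\bar x,\hat y-\bar x\rangle<0$.

For $y\in C$ and $s>0$, we have $\langle A\bar x,y+sb-\bar x\rangle>0$. Applying quasi-monotonicity and letting $s\downarrow0$ gives $\bar x\in S_D$.

Finally, (3.7) gives $Gx_n=b+\eta\chi'(\langle f_n,x_n\rangle)f_n$. Therefore
$$\liminf_n\langle Ax_n-Ax,x_n\rangle=\liminf_n\langle Ax_n,x_n-x\rangle\ge2\tau\eta\,\chi'(2\tau)\inf\psi>0,$$
and $A$ is not $C$-completely continuous at $x$. □

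### 3.3. The characterizations

**Theorem 3.1.** *Under Condition 3.1, the following statements are equivalent.*

(a) *$C$ is asymptotically conical.*

(b) *Every admissible operator is monotone on $C$ or is $C$-completely continuous at each point of $C$ where it does not vanish.*

(c) *Every admissible operator with $S_D\ne\emptyset$ and $\inf_{y\in C}\|Ay\|>0$ is monotone on $C$ or is $C$-completely continuous at each point of $C$.*

*Proof.* Lemma 3.6 gives (a)⇒(b), the implication (b)⇒(c) is immediate, and Lemma 3.8 gives (c)⇒(a). □

**Theorem 3.2.** *If $C$ has at least two points, the following statements are equivalent.*

(a) *$C$ is nowhere weakly locally bounded.*

(b) *Every admissible operator with $\|Ax\|\to\infty$ as $\|x\|\to\infty$ in $C$ is monotone on $C$.*

(c) *Every admissible operator that is strongly pseudo-monotone on $C$ is monotone on $C$.*

*The growth condition in* (b) *is understood to hold when $C$ is bounded.*

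*Proof.* **Claim 1.** (a) implies (b).

Let $x,y_0\in C$, $0<\varepsilon<1$, $y=(1-\varepsilon)y_0+\varepsilon x$, and $r>0$. By (a) and convexity, every weak neighborhood of $x$ contains a point of $C$ at distance $r/\varepsilon$ from $x$. Choose such points $z_n$ inductively, with $|\langle z_n-x,z_j-x\rangle|\le1/n$ for $j<n$. Then $v_n=\varepsilon(z_n-x)$ satisfies
$$v_n\rightharpoonup0,\qquad\|v_n\|=r,\qquad x+v_n\in C,\qquad y+v_n\in C.$$
Thus $\beta_n=A(x+v_n)-Ax\rightharpoonup0$. Along a subsequence, $\|\beta_n\|\to\mu$, and $\mu$ is arbitrarily large when $r$ is large.

Fix $s>-\langle Ax,y-x\rangle$ and put $u_n=s\beta_n/\mu^2$. Then
$$\langle A(x+v_n),y-x+u_n\rangle\to\langle Ax,y-x\rangle+s>0.$$
For large $n$, Conditions 3.2 and 3.3 give
$$\begin{aligned}0&\le\langle A(y+v_n+u_n),y-x+u_n\rangle\\&\le\langle A(y+v_n),y-x\rangle+\langle A(x+v_n),u_n\rangle+L\|u_n\|\big(2\|y-x\|+\|u_n\|\big).\end{aligned}$$
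Here $\|u_n\|\to|s|/\mu$. Letting $n\to\infty$ and then $r\to\infty$ yields $\langle Ay,y-x\rangle+s\ge0$. Now let $s\downarrow-\langle Ax,y-x\rangle$ and $\varepsilon\downarrow0$.

**Claim 2.** (b) implies (c).

Let $A$ be strongly pseudo-monotone on $C$ with constant $\gamma$, and fix $x_0\in C$. Suppose that $y\in C$ and $\|y-x_0\|>2\|Ax_0\|/\gamma$, and put $p=(x_0+y)/2$. The inequality $\langle Ap,x_0-p\rangle\ge0$ would imply $\|Ax_0\|\ge\gamma\|y-x_0\|/2$, which is false. Hence $\langle Ap,y-p\rangle>0$, and so $\|Ay\|\ge\gamma\|y-x_0\|/2$. Thus (b) applies.

**Claim 3.** (c) implies (a).

If (a) fails, there are $x_0\in C$, $r>0$, and a seminorm $\nu(u)=\max_{i\le k}|\langle f_i,u\rangle|$ such that $x\in C$ and $\nu(x-x_0)<1$ imply $\|x-x_0\|\le r$. Fix $y\in C\setminus\{x_0\}$. Adding one more vector $f_i$, we may assume that $\nu(y-x_0)\ge1$. Set
$$\varphi(x)=(1-\nu(x-x_0))_+\min\{1,(r+1-\|x-x_0\|)_+\},$$
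$$Ax=(1+2\varphi(x))(x-2x_0+y).$$
The function $\varphi$ is Lipschitz continuous, has bounded support, and equals its first factor on $C$. Hence Condition 3.2 holds. Since $1+2\varphi\ge1$, $A$ is strongly pseudo-monotone on $\mathscr H$ with constant $1$, and in particular quasi-monotone. However, $\langle Ay-Ax_0,y-x_0\rangle=-\|y-x_0\|^2<0$. □

**Remark 3.1.** The hypothesis on zeros in [10, Theorem 3.1] is used only to place certain weak cluster points in $S_D$. When $A$ is monotone on $C$, inequality (3.3) of [10] does this directly. The hypothesis can therefore be dropped whenever $C$ is nowhere weakly locally bounded and $\|Ax\|\to\infty$ as $\|x\|\to\infty$ in $C$.

## 4. Examples

The criterion in Theorem 3.1 takes a familiar form for three classes of sets.

**Proposition 4.1.** (a) *A bounded set $C$ is asymptotically conical if and only if it is compact.*

(b) *A cone $C$ is asymptotically conical if and only if $P_C$ is weakly continuous.*

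(c) *If $0\in\operatorname{int}C$, then $C$ is asymptotically conical if and only if its polar $C^\circ=\{a:\sup_{y\in C}\langle a,y\rangle\le1\}$ is norm compact.*

*Proof.* (a) Compact sets clearly satisfy the definition. Conversely, Lemma 2.2(b) gives $t\limsup_n\|x_n-x\|\le\operatorname{diam}C$ for every $t>0$ whenever $x_n\rightharpoonup x$ in $C$. So weak compactness of $C$ implies compactness.

(b) The scalar function in Lemma 2.2(d) vanishes identically for a cone.

(c) If $C^\circ$ is compact, the sequence $\{a_n\}$ in Lemma 2.2(c) lies in a multiple of $C^\circ$ and converges in norm. Conversely, let $C$ be asymptotically conical. Since $C^\circ$ is weakly compact, it suffices to consider $a_n\rightharpoonup a$ in $C^\circ$. For small $\delta>0$, all the points $x_n=\delta(a_n-a)$ lie in $C$, and Lemma 2.2(c) gives $a_n\to a$. □

In the examples below, Condition 3.1 holds and Remark 2.1 applies, so complete continuity has its ordinary meaning.

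**Example 4.1.** A ball in $\ell^2$ is not asymptotically conical. Hence the feasible set of [10, Example 4.3] does carry an admissible operator that has a dual solution, has no zeros in $C$, and is neither monotone nor completely continuous. By Proposition 4.1(c), no such operator exists on a finite intersection of half-spaces with nonempty interior.

**Example 4.2.** The projection onto $\ell^2_+$ acts coordinatewise and is weakly continuous. Every admissible operator without zeros in $\ell^2_+$ is therefore monotone or completely continuous there. This fails for $\{\xi\in\ell^2:\xi_n\ge-1\text{ for all }n\}$, whose polar contains every $-e_n$.

It also fails for $L^2_+(0,1)$, because the Rademacher functions satisfy $r_n\rightharpoonup0$ and $(r_n)_+\rightharpoonup1/2$. On the other hand, $x+t\sqrt n\,\mathbf 1_{(0,1/n)}\rightharpoonup x$ for all $t>0$, so $L^2_+(0,1)$ is nowhere weakly locally bounded. Thus the statements of Theorem 3.2 hold for this cone, although those of Theorem 3.1 do not.

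**Example 4.3.** Let $\Omega=(0,1)^d$ and let $C=\{u\in H^1(\Omega):u\ge0\}$ be the cone of the obstacle problem. We show that $C$ is asymptotically conical exactly when $d=1$.

If $d=1$ and $u_n\rightharpoonup u$ in $C$, then $\|u_n-u\|_\infty\to0$ and $2u_n-u+\|u_n-u\|_\infty\in C$. Hence $d_C(2u_n-u)\to0$.

For $d\ge2$, Cioranescu and Murat [4] constructed unions $T_n$ of small balls, a constant $\mu>0$, and nonnegative functions $w_n\rightharpoonup1$ in $H^1(\Omega)$ that vanish on $T_n$, with the following property. If $z_n\rightharpoonup z$ in $H_0^1(\Omega)$ and $z_n=0$ on $T_n$, then
$$\liminf_n\int_\Omega|\nabla z_n|^2\ge\int_\Omega|\nabla z|^2+\mu\int_\Omega z^2.\tag{4.1}$$
Suppose that $C$ is asymptotically conical. Then $2w_n-1+h_n\ge0$ for some $h_n\to0$ in $H^1(\Omega)$, and so $h_n\ge1$ on $T_n$. For $0\ne\varphi\in C_c^\infty(\Omega)$, the functions $z_n=\varphi(1-h_n)_+$ vanish on $T_n$ and converge to $\varphi$ in norm. This contradicts (4.1).

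## 5. Conclusion

For Lipschitz quasi-monotone operators, the strength of the assumption of weak continuity on $C$ depends on the geometry of $C$. Among sets not contained in a closed hyperplane, it forces monotonicity or $C$-complete continuity away from zeros exactly on the asymptotically conical ones. On each of the others, (3.4) produces an admissible operator with a dual solution and no zeros in $C$ that has neither property. Among sets with at least two points, weak continuity forces all coercive operators of this class to be monotone exactly when $C$ is nowhere weakly locally bounded.

## References

[1] T.O. Alakoya, O.T. Mewomo, Y. Shehu, Strong convergence results for quasimonotone variational inequalities, Math. Meth. Oper. Res. 95 (2022), 249-279.

[2] D. Aussel, J.-N. Corvellec, M. Lassonde, Subdifferential characterization of quasiconvexity and convexity, J. Convex Anal. 1 (1994), 195-201.

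[3] A. Brunel, L. Sucheston, On B-convex Banach spaces, Math. Systems Theory 7 (1974), 294-299.

[4] D. Cioranescu, F. Murat, A strange term coming from nowhere, in: Topics in the Mathematical Modelling of Composite Materials, Birkhäuser, Boston, 1997, 45-93.

[5] J.-P. Crouzeix, A. Hassouni, Quasimonotonicity of separable operators and monotonicity indices, SIAM J. Optim. 4 (1994), 649-658.

[6] G. Debreu, T.C. Koopmans, Additively decomposed quasiconvex functions, Math. Programming 24 (1982), 1-38.

[7] K. Goebel, S. Reich, Uniform Convexity, Hyperbolic Geometry, and Nonexpansive Mappings, Marcel Dekker, New York, 1984.

[8] N. Hadjisavvas, Translations of quasimonotone maps and monotonicity, Appl. Math. Lett. 19 (2006), 913-915.

[9] O. Hazaimah, Translation mappings of quasimonotonicity beyond smoothness, arXiv:2502.12071, 2025.

[10] X.-H. Li, Q.-L. Dong, Strong convergence theorem for solving quasi-monotone variational inequality problems, J. Appl. Numer. Optim. 5 (2023), 321-333.

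[11] H. Liu, J. Yang, Weak convergence of iterative methods for solving quasimonotone variational inequalities, Comput. Optim. Appl. 77 (2020), 491-508.
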